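\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\stackrel{d}{\to}}
\newcommand{\tp}{\stackrel{P}{\to}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large A short proof of asymptotic normality for\\
high quantile estimators from block data}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} Qi, Xie and Yang estimated high quantiles of
a heavy-tailed distribution from the few largest values in each of
many blocks. They derived asymptotic normality from earlier limit
theorems for a tail index estimator. We give a direct proof that does
not use those theorems. One identity and one second-moment bound cover
equal blocks with a non-zero asymptotic bias as well as unequal
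blocks, and they also yield the chi-squared limits of the two
empirical likelihood ratios. The proof needs no lower bound on the
exceedance probability, and it supplies a factor $\sqrt r$ that is
missing from the asymptotic mean as originally stated.

\vspace{10pt}

\noindent{\bf 2020 Mathematics Subject Classification:} 62G32}

\section{Introduction}\label{intro}

For a complete sample from a heavy-tailed distribution, the standard
estimators of the tail index and of high quantiles are those of
Hill~\cite{Hill} and Weissman~\cite{Weissman}. When the sample comes
in blocks and only the top values of each block are recorded,
Qi~\cite{Qi} averaged the Hill estimators of the blocks. Qi, Xie and
Yang~\cite{QXY} built a quantile estimator on this average, proved
its asymptotic normality, and obtained empirical likelihood confidence
intervals. Averages of the same kind occur in distributed inference;
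see Chen et al.~\cite{CLZa,CLZb} and Daouia et al.~\cite{DPS}.

The proof in \cite{QXY} is a reduction. By an inequality for
increments of the log-quantile function and four lemmas, it shows that
the quantile estimator inherits the limit of the tail index estimator.
That limit, including its bias, is taken from two theorems of
\cite{Qi}. Two further estimates from \cite{Qi} are used for the
empirical likelihood.

In this paper we prove the results from textbook facts alone. Instead
of estimating increments, we write the logarithm of each observed value
as an exact Pareto term plus a remainder that depends on a single
uniform order statistic. One moment of the beta distribution bounds all
these remainders at once, on a scale common to all blocks. The bound
does not distinguish the threshold of a block from the values above it,
so the tail index estimator needs no theory of its own. The normal
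limit comes from the central limit theorem for iid exponential
variables, and the bias from Chebyshev's inequality.

Several ingredients are shared with earlier work. The decomposition
\eqref{h} below appears in \cite{QXY}, as a step towards the increment
inequality. That paper also uses Potter's bounds, R\'enyi's
representation (following \cite{Qi}), and the same elementary bounds
for the variance of the thresholds and for the coefficient $a$. The
closest approach in spirit is that of Bobbia et al.~\cite{BDV}, who
treat the Hill and Weissman estimators of a single sample by coupling
its exceedances, given the threshold, with Pareto variables. No
conditioning is needed here. We refer to the results of \cite{Qi} and
\cite{CLZa} as they are restated in \cite{QXY} and \cite{CLZb}.

Section~\ref{main} states the limit theorems for the estimator, and
section~\ref{elk} those for the empirical likelihood ratios.
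Section~\ref{proofs} contains the proofs.

\section{Estimators of high quantiles}\label{main}

Let $F$ be a distribution function. As in \cite{QXY}, we take it to be
concentrated on $[1,\infty)$. Put $U(y)=F^-(1-1/y)$ for $y>1$, where
$F^-$ is the generalized inverse. We suppose that for some $\gamma>0$,
some $\rho<0$ and some measurable function $A$ tending to $0$ at
infinity,
\begin{equation}\label{U}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}
=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.
\end{equation}
The quantity to be estimated is $x_p=U(1/p)$, where $0<p<1$.

The data are iid variables with distribution $F$, arranged in $k$
blocks. Block $i$ has $m_i$ members, ordered as
$X_1^{(i)}\ge\cdots\ge X_{m_i}^{(i)}$, of which the first $r_i+1$ are
observed; here $1\le r_i<m_i$. The numbers $k$, $m_i$, $r_i$ and $p$
depend on an index $n$, which we suppress, and limits are taken as
$n\to\infty$. Set
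\[
N=\sum_{i=1}^k r_i,\qquad q=\min_{1\le i\le k}\frac{m_i}{r_i},\qquad
a_i=\sum_{l=r_i+1}^{m_i}\frac1l+\log p,\qquad
a=\frac1N\sum_{i=1}^k r_ia_i .
\]
The estimators of \cite{Qi} and \cite{QXY} are given by
\begin{align*}
\widehat\gamma&=\frac1N\sum_{i=1}^k\sum_{j=1}^{r_i}
\big(\log X_j^{(i)}-\log X_{r_i+1}^{(i)}\big),\\
\log\widehat x_p&=\frac1N\sum_{i=1}^k r_i\log X_{r_i+1}^{(i)}
-a\widehat\gamma .
\end{align*}

The main result concerns equal blocks and allows a non-zero bias.

\begin{theorem}\label{equal}
Suppose that \eqref{U} holds, and that $m_i=m$ and $r_i=r$ for all
$i$, with $r$ fixed. If
\[
k\to\infty,\qquad m\to\infty,\qquad
\sqrt k\,A(m)\to\delta\in\mathbb R,\qquad mp\to0,
\]
then
\[
\frac{\sqrt{rk}}{|a|}\,(\log\widehat x_p-\log x_p)\td
\mathcal N\big(\sqrt r\,\delta b_r,\gamma^2\big),
\]
where
\begin{equation}\label{br}
b_r=\frac1{r\rho}\Big(\sum_{j=1}^r\frac{\Gamma(j-\rho)}{(j-1)!}
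-\frac{\Gamma(r+1-\rho)}{(r-1)!}\Big).
\end{equation}
\end{theorem}

In the next result the blocks may differ, and the $r_i$ need not be
bounded.

\begin{theorem}\label{unequal}
Suppose that \eqref{U} holds. If
\[
N\to\infty,\qquad q\to\infty,\qquad \sqrt N\,A(q)\to0,\qquad
p\max_{1\le i\le k}m_i\to0,
\]
then
\[
\frac{\sqrt N}{|a|}\,(\log\widehat x_p-\log x_p)\td
\mathcal N(0,\gamma^2).
\]
\end{theorem}

\noindent{\bf Remark 1.} These results correspond to Theorems 2.2 and
2.4 of \cite{QXY}. The further conditions $\log(mp)=o(\sqrt k)$ and
$a=o(\sqrt N)$ imposed there are not needed. For a single sample this
was observed in \cite[Corollary 3.6]{BDV}. Theorem~\ref{unequal} also
replaces $k\to\infty$ by the weaker condition $N\to\infty$.

\vspace{10pt}

\noindent{\bf Remark 2.} In \cite{QXY} the mean in
Theorem~\ref{equal} is printed as $\delta b_r$. Induction on $r$ shows
that the sum in \eqref{br} equals $\Gamma(r+1-\rho)/((1-\rho)(r-1)!)$,
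so that
\[
b_r=\frac{\Gamma(r+1-\rho)}{(1-\rho)\,r!}>0 .
\]
Thus the printed mean is right when $r=1$ or $\delta=0$, and otherwise
lacks the factor $\sqrt r$. As a check, take $U(y)=y^\gamma
e^{1-1/y}$, for which $\rho=-1$, $A(t)=1/t$ and $b_r=(r+1)/2$. Since
the $j$-th smallest of $m$ uniform variables has mean $j/(m+1)$, we
have exactly $\E\widehat\gamma-\gamma=b_r/(m+1)$. Multiplied by
$\sqrt{rk}$, this tends to $\sqrt r\,\delta b_r$. The corrected value
also agrees with the expansion of $\widehat\gamma$ in \cite{CLZa}; see
\cite[Section 2]{CLZb}.

\section{Empirical likelihood and adjusted empirical likelihood
methods}\label{elk}

The empirical log-likelihood ratio for mean zero of real numbers
$z_1,\dots,z_M$ is
\begin{equation}\label{EL}
-2\log\sup\Big\{\prod_{\nu=1}^M(M\pi_\nu):\ \pi_\nu\ge0,\
\sum_{\nu}\pi_\nu=1,\ \sum_{\nu}\pi_\nu z_\nu=0\Big\},
\end{equation}
with the value $+\infty$ if the constraints cannot be met; see
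Owen~\cite{Owen}. For equal blocks, let $\mathcal L$ be this ratio for
the $N=rk$ numbers
\[
z_j^{(i)}=j\big(\log X_j^{(i)}-\log X_{j+1}^{(i)}\big)
-\frac{\log X_{r+1}^{(i)}-\log x_p}{a},\qquad j\le r,\ i\le k.
\]
The adjustment of Chen et al.~\cite{CVA} appends the number
$z_0=-w_nN^{-1}\sum_{i,j}z_j^{(i)}$, where $w_n$ is a constant. Let
$\mathcal{AL}$ be the ratio for the resulting $N+1$ numbers. These are
the two statistics of \cite{QXY}, evaluated at the true quantile.

\begin{theorem}\label{wilks}
If the hypotheses of Theorem~\ref{equal} hold with $\delta=0$, then
$\mathcal L\td\chi_1^2$. If also $w_n=o(k)$, then
$\mathcal{AL}\td\chi_1^2$.
\end{theorem}

This contains Theorems 3.1 and 3.2 of \cite{QXY}, the second of which
assumes $w_n=o(k^{2/3})$.

\section{Proofs}\label{proofs}

Write $\|Y\|=(\E Y^2)^{1/2}$. We use three standard facts. For (a) see
Theorems B.2.1 and B.2.2 of de Haan and Ferreira~\cite{HF}, and for
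(b) their Theorem B.1.4 and Proposition B.1.9.

\begin{itemize}
\item[(a)] Let $f$ and $A$ be measurable, with $A$ eventually of one
sign,\footnote{The sign condition follows from the other hypotheses.
Splitting $f(2tx)-f(t)$ at $tx$ gives $A(tx)/A(t)\to x^\rho$. Hence
$2+\operatorname{sgn}A$ is slowly varying, and by the uniform
convergence in (b) it is eventually constant.} and let $\rho<0$.
Suppose that $(f(tx)-f(t))/A(t)\to(x^\rho-1)/\rho$ as $t\to\infty$,
for all $x>0$. Then $|A|$ is regularly varying with index $\rho$, $f$
has a finite limit $c$ at infinity, and $f(t)-c\sim A(t)/\rho$.

\item[(b)] If $g$ is regularly varying with index $\beta$, then
$g(tx)/g(t)\to x^\beta$ locally uniformly in $x>0$. Moreover, for each
$\varepsilon>0$ and all sufficiently large $t$ and $y$, we have
Potter's bound
\[
g(y)\le2g(t)\max\{(y/t)^{\beta+\varepsilon},
(y/t)^{\beta-\varepsilon}\}.
\]

\item[(c)] Let $V_1<\cdots<V_m$ be the order statistics of $m$
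independent uniform variables on $(0,1)$. Then $-\log
V_j=\sum_{l=j}^mI_l/l$ for $1\le j\le m$, where $I_1,\dots,I_m$ are
iid unit exponential variables (R\'enyi~\cite{Renyi}). The law of
$V_j$ is Beta$(j,m-j+1)$, and for fixed $j$ we have $mV_j\td G_j$ as
$m\to\infty$, where $G_j$ has density $x^{j-1}e^{-x}/(j-1)!$ on
$(0,\infty)$.
\end{itemize}

Since $A(t)\to0$, taking logarithms in \eqref{U} shows that (a)
applies to $f=\log U$. Thus
\begin{equation}\label{h}
\log U(y)=c+\gamma\log y+h(y),\qquad\mbox{where }
h(y)\sim A(y)/\rho\ \mbox{ as }y\to\infty .
\end{equation}
We may take $X_j^{(i)}=U(1/V_j^{(i)})$, where the $V_j^{(i)}$ are as
in (c) with $m=m_i$, independently for different $i$. Then
\begin{equation}\label{rep}
\log X_j^{(i)}=c+\gamma\sum_{l=j}^{m_i}\frac{I_l^{(i)}}{l}
+\xi_j^{(i)},\qquad \xi_j^{(i)}=h\big(1/V_j^{(i)}\big).
\end{equation}

\begin{lemma}\label{lem}
There are constants $C$ and $t_0$, depending only on $F$ and $A$, such
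that if $q\ge t_0$ and $qp\le1$, then
\[
|h(1/p)|\le C|A(q)|\quad\mbox{and}\quad
\|\xi_j^{(i)}\|\le C|A(q)|\quad\mbox{for all }i\le k,\ j\le r_i+1 .
\]
\end{lemma}

\noindent{\it Proof.} Fix an integer $s\ge-4\rho$. Choose $t_0>1$ so
large that on $[t_0,\infty)$ the function $A$ does not vanish, $h/A$
is bounded, and Potter's bound holds for $g=A^2$ with $\beta=2\rho$
and $\varepsilon=-2\rho$. On $(1,t_0]$ the function $h$ is bounded,
because $1\le U\le U(t_0)$ there. Hence, for some constant $K$ and all
$y>1$,
\[
h(y)^2\le K\,A(\max\{y,t_0\})^2\le 2K\,A(q)^2\big(1+(q/y)^s\big).
\]
Taking $y=1/p$ gives the first bound. Taking $y=1/V_j^{(i)}$ gives the
second, since the moment formula for the beta distribution yields
\[
\E\big(qV_j^{(i)}\big)^s=q^s\prod_{l=1}^s\frac{j-1+l}{m_i+l}
\le\Big(\frac{m_i}{r_i}\cdot\frac{r_i+s}{m_i}\Big)^s\le(1+s)^s .
\]
This proves the lemma. \qed

\vspace{10pt}

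\noindent{\it Proof of Theorems~\ref{equal} and \ref{unequal}.} Under
either set of hypotheses, $N\to\infty$, $q\to\infty$, $qp\to0$ and
$\sqrt N A(q)=O(1)$. For Theorem~\ref{equal} the last relation holds
because $A(q)=A(m/r)\sim r^{-\rho}A(m)$. Also $a\le\log(p\max_i
m_i)\to-\infty$, because $\sum_{l=2}^{m_i}1/l\le\log m_i$.

By \eqref{h} and \eqref{rep}, we have $\log X_{r_i+1}^{(i)}-\log
x_p=\gamma a_i+D_i$, where
\begin{equation}\label{D}
D_i=\gamma\sum_{l=r_i+1}^{m_i}\frac{I_l^{(i)}-1}{l}
+\xi_{r_i+1}^{(i)}-h(1/p).
\end{equation}
Therefore $\log\widehat x_p-\log
x_p=-a(\widehat\gamma-\gamma)+N^{-1}\sum_ir_iD_i$. Insert \eqref{rep}
into $\widehat\gamma$, and note that
$\sum_{j=1}^{r}\sum_{l=j}^{r}I_l/l=\sum_{l=1}^{r}I_l$ for every $r$.
As soon as $a<0$, we obtain the identity
\begin{equation}\label{id}
\frac{\sqrt N}{|a|}\,(\log\widehat x_p-\log x_p)
=\gamma S+B+\frac{R}{|a|},
\end{equation}
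where $R=N^{-1/2}\sum_ir_iD_i$ and
\[
S=\frac1{\sqrt N}\sum_{i=1}^k\sum_{j=1}^{r_i}\big(I_j^{(i)}-1\big),
\qquad
B=\frac1{\sqrt N}\sum_{i=1}^k\sum_{j=1}^{r_i}
\big(\xi_j^{(i)}-\xi_{r_i+1}^{(i)}\big).
\]

The variable $S$ is a standardized sum of $N$ iid unit exponentials,
so $S\td\mathcal N(0,1)$. The sums over $l$ in \eqref{D} are centered
and independent for different $i$, with variances at most
$\sum_{l>r_i}l^{-2}\le1/r_i$. Hence Lemma~\ref{lem} and the triangle
inequality give
\[
\|R\|\le\gamma+2C\sqrt N\,|A(q)|,\qquad \|B\|\le2C\sqrt N\,|A(q)| .
\]
Thus $R/|a|\tp0$ in both theorems. If $\sqrt NA(q)\to0$, then also
$B\tp0$, which proves Theorem~\ref{unequal}.

For Theorem~\ref{equal} it remains to find the limit of $B$. Fix $j\le
r+1$. The variables $\eta_j^{(i)}=\xi_j^{(i)}/A(m)$, $i\le k$, are
iid, and by Lemma~\ref{lem} their second moments stay bounded as
$n\to\infty$. By \eqref{h} and (b), $h(m/x)/A(m)\to x^{-\rho}/\rho$
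locally uniformly in $x>0$. Putting $x=mV_j^{(1)}$ and using (c), we
get $\eta_j^{(1)}\td G_j^{-\rho}/\rho$. Bounded second moments imply
uniform integrability, so
\[
\E\eta_j^{(1)}\to\mu_j:=\frac{\E G_j^{-\rho}}{\rho}
=\frac{\Gamma(j-\rho)}{\rho\,(j-1)!}.
\]
The average $\bar\eta_j=k^{-1}\sum_i\eta_j^{(i)}$ has variance
$O(1/k)$, and therefore $\bar\eta_j\tp\mu_j$. By \eqref{br},
\[
B=\frac{\sqrt k\,A(m)}{\sqrt r}\sum_{j=1}^r(\bar\eta_j-\bar\eta_{r+1})
\tp\frac{\delta}{\sqrt r}\sum_{j=1}^r(\mu_j-\mu_{r+1})
=\sqrt r\,\delta b_r .
\]
Theorem~\ref{equal} now follows from \eqref{id}. \qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{wilks}.} Here $a_i=a$, so
\eqref{rep} and \eqref{D} give
\[
z_j^{(i)}=\gamma\big(I_j^{(i)}-1\big)+e_j^{(i)},\qquad
e_j^{(i)}=j\big(\xi_j^{(i)}-\xi_{j+1}^{(i)}\big)-D_i/a .
\]
By Lemma~\ref{lem}, $\|e_j^{(i)}\|\le
2rC|A(q)|+(\gamma+2C|A(q)|)/|a|\to0$. Hence the vector $(e_j^{(i)})$
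has Euclidean length $o_P(\sqrt N)$. It follows that
\begin{equation}\label{three}
\frac1N\sum_{i,j}\big(z_j^{(i)}\big)^2\tp\gamma^2,\qquad
\max_{i,j}|z_j^{(i)}|=o_P(\sqrt N),
\end{equation}
since both relations hold for the iid variables
$\gamma(I_j^{(i)}-1)$. Summation by parts and Theorem~\ref{equal} give
\begin{equation}\label{clt}
\frac1{\sqrt N}\sum_{i,j}z_j^{(i)}
=\frac{\sqrt N}{-a}\,(\log\widehat x_p-\log x_p)
\td\mathcal N(0,\gamma^2).
\end{equation}
If $w_n=o(k)$, then $z_0=o_P(\sqrt N)$ by \eqref{clt}, so the limits
in \eqref{three} and \eqref{clt} are unchanged when $z_0$ is appended.

We finish with the argument of Owen~\cite{Owen}, applied to either
list. Rescale the list to numbers $u_\nu$ with $\sum u_\nu^2=1$, which
does not change \eqref{EL}. Then $T=\sum u_\nu\td\mathcal N(0,1)$ and
$u^*=\max|u_\nu|\tp0$, so $u^*|T|<1/2$ with probability tending to
one. On this event the $u_\nu$ take both signs, since otherwise
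$1=\sum u_\nu^2\le u^*|T|$. By Lagrange multipliers, \eqref{EL} then
equals $2\sum\log(1+\lambda u_\nu)$, where all $1+\lambda u_\nu$ are
positive and $\sum u_\nu/(1+\lambda u_\nu)=0$. The last equation can
be written as
\[
T=\lambda\sum_\nu\frac{u_\nu^2}{1+\lambda u_\nu}.
\]
It gives $|\lambda|\le|T|(1+|\lambda|u^*)$, and so $|\lambda|\le2|T|$.
Thus $\lambda u^*\tp0$, and the same equation yields
$\lambda=T+o_P(1)$. By Taylor's formula,
\[
2\sum_\nu\log(1+\lambda u_\nu)=2\lambda T-\lambda^2+O_P(u^*)
=T^2+o_P(1),
\]
and $T^2\td\chi_1^2$. \qed

\end{document}
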